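\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\band}{\mathcal{B}}
\newcommand{\relm}{\widetilde{m}}

\begin{document}

\title[Convergence of Swarm-Based Gradient Descent]{A Short Convergence Proof\\ for Swarm-Based Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Lu, Tadmor and Zengino\u{g}lu that the minimizers of Swarm-Based Gradient Descent (SBGD) converge to a band of critical points of equal height. The proof follows one quantity, the mass-weighted mean height of the swarm, which drops both when mass is transferred and when agents march. It applies to all tuning exponents and every initial step size. It also gives the {\L}ojasiewicz orders of convergence without assuming that the lowest agent becomes the heaviest. If the elimination of agents is switched off, the proof still controls every limit point of the heaviest agents and at least one limit point of the minimizers. A two-dimensional example shows that `at least one' cannot then be replaced by `every'.
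\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Gradient descent with backtracking has a simple convergence theory. Each step lowers the loss $F$ by at least a fixed multiple of $|\nabla F|^2$, the total descent is finite, and so the gradients tend to zero \cite{Armijo}. On a non-convex landscape, however, the critical point that is found depends heavily on the starting point.

\medskip\noindent
The Swarm-Based Gradient Descent (SBGD) of Lu, Tadmor and Zengino\u{g}lu \cite{LTZ} widens the search by using $N$ agents, each with a position and a mass. Mass flows to the lowest agent, and the descent required of an agent is scaled by its mass. Light agents can therefore take long steps. The same feature complicates the analysis: the lowest agent may be very light, and then almost no descent is required of it.

\medskip\noindent
SBGD belongs to a family of multi-agent optimizers which includes particle swarms \cite{PSO} and consensus-based optimization \cite{CBO}. It has variants with random directions \cite{TZ}, annealing \cite{DGLT} and inertia \cite{GW}. Its main convergence result, \cite[Theorem 5.4]{LTZ}, states that the successive minimizers of the swarm converge, along sub-sequences, to critical points of equal height. Rates are given in \cite[Theorem 5.6]{LTZ}. The proofs known to us, in \cite[\S5]{LTZ}, \cite[\S3]{TZ} and \cite[\S5]{Tikko}, all follow the \emph{lowest} height. They split into cases according to the gap between the heaviest and lowest agents. For a small gap they borrow the descent of the heaviest agent, and for a large gap they bound the mass of one agent by the gradient at the other. The resulting estimate mixes the two gradients, and it is then asserted that the two agents eventually coincide.

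\medskip\noindent
In this note we follow the \emph{mean} height, $\sum_i m_iF(\bx_i)$. Each half of an iteration lowers it by an explicit amount, and one telescoping sum replaces the comparison between agents. This mean is the `provisional minimum' of Ding, Guerra, Li and Tadmor, who observed that it decreases along a continuous-time model in which masses do not affect positions \cite[\S4.1]{DGLT}. Our contribution is to use its dissipation for the coupled, discrete iterations. The backtracking lemma and the recursion behind the rates are classical, and we include their proofs.

\medskip\noindent
Section \ref{sec:algorithm} recalls the algorithm. Section \ref{sec:convergence} proves the convergence theorem and the rates. Section \ref{sec:example} is not needed for these proofs. It concerns the claim in \cite[Remark 5.5]{LTZ} that elimination of agents is irrelevant to the theorem, and shows that without elimination the minimizers can have a limit point which is not critical.

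\section{The SBGD algorithm}\label{sec:algorithm}

Fix exponents $p,q>0$, backtracking parameters $\lambda,\gamma\in(0,1)$ and $h_0>0$, and a regularization $\epsilon\geq0$. The method of \cite{LTZ} has three components.

\begin{itemize}
\item {\bf Agents}. At time $n$, agent $i\in\{1,\dots,N\}$ has position $\bx_i^n\in\R^d$ and mass $m_i^n$. The initial masses are positive and sum to one. An agent whose mass drops to zero is \emph{eliminated}, and all sums and extrema run over the remaining agents.

\smallskip
\item {\bf Communication}. Let $i_n^-$ be a lowest agent, with ties broken arbitrarily. We call it the \emph{minimizer} and write $\bX_-^n:=\bx^n_{i_n^-}$. Set
\begin{equation}\label{eq:eta}
D_i^n:=F(\bx_i^n)-F(\bX_-^n),\qquad \eta_i^n:=\frac{D_i^n}{\max_jD_j^n+\epsilon}\in[0,1],
\end{equation}
with $0/0:=0$. Every other agent gives a fraction $\sigma_i^n$ of its mass to the minimizer:
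\begin{equation}\label{eq:mass}
m_i^{n+1}=(1-\sigma_i^n)m_i^n\quad(i\neq i_n^-),\qquad
m_{i_n^-}^{n+1}=m_{i_n^-}^n+\sum_{i\neq i_n^-}\sigma_i^nm_i^n.
\end{equation}
Here $\sigma_i^n=(\eta_i^n)^p$, unless an elimination policy discards the agent by setting $\sigma_i^n=1$. We allow any such policy, including none.

\smallskip
\item {\bf Time stepping}. Let $\relm_i^{n+1}:=m_i^{n+1}/\max_jm_j^{n+1}$, so that $m_i^{n+1}\leq\relm_i^{n+1}\leq1$. Each remaining agent moves to $\bx_i^{n+1}=\bx_i^n-h_i^n\nabla F(\bx_i^n)$, where $h_i^n$ is the first $h$ in the list $h_0,\gamma h_0,\gamma^2h_0,\dots$ for which
\begin{equation}\label{eq:armijo}
F\big(\bx_i^n-h\nabla F(\bx_i^n)\big)\leq F(\bx_i^n)-\lambda(\relm_i^{n+1})^q\,h\,|\nabla F(\bx_i^n)|^2.
\end{equation}
\end{itemize}

\noindent
Let $i_n^+$ be an agent with the largest updated mass $m_i^{n+1}$. We call it the \emph{heaviest} agent and write $\bX_+^n:=\bx^n_{i_n^+}$. Following \cite{LTZ}, a run is \emph{canonical} if $\bX_-^n=\bX_+^n$ for all large $n$.

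\subsection{Survival of the fittest}
We call the protocol \emph{selective} if $\epsilon=0$, or if there is a threshold $\tau>0$ such that every agent $i\neq i_n^-$ with $m_i^n<\tau$ is discarded. Both forms of SBGD in \cite{LTZ} are selective. The defining iteration \cite[(2.1)]{LTZ} has $\epsilon=0$ and, as noted there, it eliminates the highest agent. The implementation in \cite[\S3.3]{LTZ}, with or without the $\epsilon$-correction, has the threshold $\tau=\mathit{tolm}/N$.

That implementation also merges nearby agents. There are at most $N-1$ mergers, so we start the clock after the last one. As in the analysis of \cite{LTZ}, no stopping criterion is applied.

\section{Convergence and error analysis}\label{sec:convergence}

We work in the setting of \cite[\S5]{LTZ}. The region explored by the swarm lies in a compact set $\Omega$, the loss $F$ is $C^1$ near $\Omega$, and
\begin{equation}\label{eq:lip}
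|\nabla F(\bx)-\nabla F(\mathbf y)|\leq L|\bx-\mathbf y|,\qquad \bx,\mathbf y\in\Omega.
\end{equation}
As is implicit in \cite{LTZ}, the explored region includes the segments tested by the line search. Fix $M>0$ with $M\geq\max_\Omega F-\min_\Omega F$. We first record the standard estimate for backtracking, cf.\ \cite{Armijo} and \cite[Lemma 5.1]{LTZ}.

\begin{lemma}\label{lem:descent}
Every step of every agent satisfies
\begin{equation}\label{eq:descent}
F(\bx_i^{n+1})\leq F(\bx_i^n)-c\,(\relm_i^{n+1})^q|\nabla F(\bx_i^n)|^2,\qquad
c:=\lambda\min\Big\{h_0,\frac{2\gamma(1-\lambda)}{L}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:lip}, a trial step $h$ lowers $F$ by at least $h(1-Lh/2)|\nabla F(\bx_i^n)|^2$, so it passes \eqref{eq:armijo} whenever $h\leq2(1-\lambda)/L$. The accepted step is either $h_0$ or $\gamma$ times a rejected step. Hence $\lambda h_i^n\geq c$.
\end{proof}

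\subsection{Convergence to a band of critical points}
The current minimizer is never eliminated, and it does not climb. Thus $F(\bX_-^n)$ decreases to a limit $F^*$. The band in question is\footnote{Its points are called local minima in \cite{LTZ}, where the property stated and used is $\nabla F=0$. No more can hold in general, since an agent started at a saddle point stays there.}
\[
\band:=\{\bx\in\Omega:\ \nabla F(\bx)=0,\ F(\bx)=F^*\}.
\]

\begin{proposition}\label{prop:sum}
For every elimination policy,
\begin{equation}\label{eq:sum}
\sum_{n=0}^\infty\sum_i\Big(m_i^{n+1}\frac{(D_i^n)^{1+p}}{(M+\epsilon)^p}+c\,(m_i^{n+1})^{1+q}|\nabla F(\bx_i^n)|^2\Big)\leq M.
\end{equation}
\end{proposition}

\begin{proof}
Let $E^n:=\sum_im_i^nF(\bx_i^n)$. The transfer \eqref{eq:mass} lowers the mass $\sigma_i^nm_i^n$ through the height $D_i^n$, and then the agents march. Therefore
\[
E^n-E^{n+1}=\sum_{i\neq i_n^-}\sigma_i^nm_i^nD_i^n+\sum_im_i^{n+1}\big(F(\bx_i^n)-F(\bx_i^{n+1})\big).
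\]
In the first sum use $\sigma_i^n\geq(D_i^n/(M+\epsilon))^p$ and $m_i^n\geq m_i^{n+1}$, and in the second use \eqref{eq:descent}. Since $D^n_{i_n^-}=0$, this bounds the $n$th term of \eqref{eq:sum} by $E^n-E^{n+1}$. Each $E^n$ is an average of values of $F$ on $\Omega$, so the telescoping sum is at most $M$.
\end{proof}

Part (a) of the next theorem is \cite[Theorem 5.4]{LTZ}. It is proved here without the restrictions $p=q=1$ and $h_0>2/L$ made there.

\begin{theorem}\label{thm:main}
Consider the SBGD iterations \eqref{eq:eta}--\eqref{eq:armijo}, with $F$ satisfying \eqref{eq:lip}.
\begin{itemize}
\item[(a)] For a selective protocol, every limit point of the minimizers $\{\bX_-^n\}$ lies in $\band$.
\item[(b)] For any protocol, every limit point of $\{\bX_+^n\}$ lies in $\band$. Hence the conclusion of {\rm(a)} also holds for every canonical run.
\item[(c)] For any protocol and any run, a sub-sequence of $\{\bX_-^n\}$ converges to a point of $\band$.
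\end{itemize}
If distinct critical points in $\Omega$ have distinct heights, then in {\rm(a)} and {\rm(b)} the whole sequence converges.
\end{theorem}

\begin{proof}
The terms of \eqref{eq:sum} tend to zero. So along any sequence of times $n\to\infty$ and agents $i=i(n)$ with $m_i^{n+1}$ bounded away from zero, we have $\nabla F(\bx_i^n)\to0$ and $D_i^n\to0$. All limit points of such positions $\bx_i^n$ therefore lie in $\band$. It remains to bound the masses from below.

(a) If $\epsilon=0$, every step that moves mass eliminates an agent: either the policy discards one, or some $D_j^n$ is positive and the highest agent has $\eta_i^n=1$. Thus the masses change at most $N-1$ times. If $\epsilon>0$, a mass which decreases without vanishing was at least $\tau$, so its new value is at least $\tau\big(1-(M/(M+\epsilon))^p\big)>0$. In both cases the positive masses have a positive lower bound.

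(b) The heaviest agent has mass at least $1/N$.

(c) Let $S$ be the set of agents that are the minimizer infinitely often. Eventually all transfers go to members of $S$, so the total mass of $S$, which is positive, stops decreasing. But an agent gains mass only while it is the minimizer. If $m_{i_n^-}^{n+1}$ tended to zero, so would the mass of every member of $S$. Hence $m_{i_n^-}^{n+1}$ is bounded away from zero along a sub-sequence.

Finally, if the critical heights are distinct then $\band$ is a single point, and a bounded sequence with one limit point converges.
\end{proof}

\begin{remark}\label{rem:readings}
For a swarm in which no agent is eliminated, the wording of \cite[Theorem 5.4]{LTZ} has two readings. Taken literally, it says that $\{\bX_-^n\}$ splits into sub-sequences converging to points of $\band$. This follows from (c): cut the convergent sub-sequence into infinitely many infinite pieces, and add at most one of the remaining terms to each. The clause in \cite{LTZ} about the whole sequence refers to the common sequence of a canonical run, and follows from (b).

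The stronger reading is that \emph{every} limit point of $\{\bX_-^n\}$ lies in $\band$. The argument in \cite{LTZ} yields this only for canonical runs, since it bounds $\sum_n|\nabla F(\bX_+^n)|^2\min\{1,|\nabla F(\bX_-^n)|^2\}$. These runs are covered by (b). For runs that are neither selective nor canonical, Proposition \ref{prop:example} shows that the stronger statement is false in general.
\end{remark}

\subsection{Flatness and rates of convergence}
Suppose that there are $\mu>0$ and $\beta\in(1,2]$ such that
\begin{equation}\label{eq:loj}
\mu|F(\bx)-F^*|\leq|\nabla F(\bx)|^\beta
\end{equation}
in a neighborhood $\mathcal N$ of the limit set of $\{\bX_+^n\}$, which is a compact subset of $\band$. This is automatic for analytic $F$. Indeed, the {\L}ojasiewicz inequality \cite{Loj} gives \eqref{eq:loj} near each point of $\band$, with constants depending on the point. One then takes the smallest $\mu$ and $\beta$ in a finite cover by such neighborhoods on which $|\nabla F|\leq1$.

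\begin{theorem}\label{thm:rate}
Assume \eqref{eq:lip} and \eqref{eq:loj}, and let $e_n:=F(\bX_-^n)-F^*$. For any protocol there is $n_0$ such that, for $n>n_0$,
\begin{equation}\label{eq:rate}
e_n\leq
\begin{cases}
(1-c\mu)_+^{\,k}\;e_0,&\beta=2,\\[1ex]
\Big(\dfrac{2-\beta}{\beta}\,c\,\mu^{2/\beta}\,k\Big)^{-\frac{\beta}{2-\beta}},&1<\beta<2.
\end{cases}
\end{equation}
Here $k=n-n_0$ for a canonical run, and $k=\lceil(n-n_0)/N\rceil$ in general.
\end{theorem}

When $h_0>2/L$ we have $c=2\gamma\lambda(1-\lambda)/L$, and the canonical case is \cite[Theorem 5.6]{LTZ}, where a canonical run is assumed. The waiting time $n_0$, left implicit there, is needed because \eqref{eq:loj} is local.

\begin{proof}
We may assume $e_0>0$. By Theorem \ref{thm:main}(b), there is $n_0$ such that $\bX_+^n\in\mathcal N$ and $F(\bX_+^n)-F^*\leq e_0$ for $n\geq n_0$. The error $u=F(\bx_i^n)-F^*$ of an agent is non-negative and never increases. Whenever that agent is the heaviest at a time $n\geq n_0$, \eqref{eq:descent} and \eqref{eq:loj} show that its next error $u'$ satisfies
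\begin{equation}\label{eq:rec}
u'\leq u-c(\mu u)^{2/\beta}.
\end{equation}
Some agent is the heaviest at $\lceil(n-n_0)/N\rceil$ or more of the times $n_0,\dots,n-1$, and $e_n$ is at most its error after the last of these steps. In a canonical run, after enlarging $n_0$, \eqref{eq:rec} holds directly for $(u,u')=(e_j,e_{j+1})$ and every $j\geq n_0$.

In either case it remains to apply \eqref{eq:rec} $k$ times, in the usual way \cite{Polyak,AB}. For $\beta=2$, each application gives a factor $(1-c\mu)_+$. For $\beta<2$, put $r=(2-\beta)/\beta$. If $u'=0$ we are done. Otherwise, convexity of $t\mapsto t^{-r}$ gives
\[
(u')^{-r}-u^{-r}\geq r\,u^{-r-1}(u-u')\geq r\,c\,\mu^{2/\beta},
\]
and adding $k$ such increments proves \eqref{eq:rate}.
\end{proof}

\section{Why elimination is important --- a two-dimensional example}\label{sec:example}

We now show that Theorem \ref{thm:main}(a) does not extend to all protocols. In the example, a very light agent jumps back and forth between two slopes. It is the minimizer infinitely often, but by so small a margin that it collects almost no mass. We first show how to build a loss function from a prescribed sequence of steps.

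\begin{lemma}\label{lem:interp}
Let $s_n>0$, $n\geq1$, satisfy $\sum s_n<\infty$ and $s_{n+1}/s_n\to1$, and put $z_n:=\sum_{j\geq n}s_j$. There is $f\in C^2[0,\infty)$ with $f(0)=f'(0)=f''(0)=0$ such that
\[
f'(z_n)=s_n,\qquad f(z_n)=\sum_{j\geq n}s_j^2.
\]
\end{lemma}

\begin{proof}
Choose $\chi\in C^1[0,1]$ with $\chi(0)=\chi'(0)=\chi'(1)=0$, $\chi(1)=1$ and $\int_0^1\chi=0$. Define $g(0)=0$, $g=s_1$ on $[z_1,\infty)$, and
\[
g(z_n-ts_n)=s_n+(s_{n+1}-s_n)\chi(t),\qquad0\leq t\leq1.
\]
On $[z_{n+1},z_n]$ we have $g=O(s_n)$ and $g'=O(|s_{n+1}/s_n-1|)$, so $g\in C^1[0,\infty)$ with $g'(0)=0$. The integral of $g$ over that interval is $s_n^2$. Take $f(z)=\int_0^zg$.
\end{proof}

\begin{proposition}\label{prop:example}
Let $N=2$, $p=q=1$ and $h_0=1$. Fix any $\epsilon>0$ and $\lambda,\gamma\in(0,1)$, and discard no agent. There are $F\in C^2(\R^2)$ and a bounded SBGD run with equal initial masses such that $\{\bX_-^n\}$ has a limit point at which $\nabla F\neq0$.
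\end{proposition}

\begin{proof}
\emph{Heights.} For $k\geq1$ let $\psi_k(j)=2^{-k-|j|/k}$ if $|j|\leq k^3$, and $\psi_k(j)=0$ otherwise. Define $s_n,\hat s_n>0$ by
\[
s_n^2=n^{-4}+2^{-n-1}+\sum_k\psi_k(n-4^k),\qquad
\hat s_n^2=n^{-4}+\sum_k\psi_k(n-2\cdot4^k).
\]
Both $(s_n)$ and $(\hat s_n)$ are summable, because $\sum_j\sqrt{\psi_k(j)}\leq(2k^3+1)2^{-k/2}$. For large $n$, at most one term of each sum over $k$ is non-zero at $n$ or $n+1$. From $n$ to $n+1$ this term is multiplied by $2^{\pm1/k}$, or it jumps between $0$ and $2^{-k-k^2}=o(n^{-4})$. Hence consecutive ratios tend to $1$, and Lemma \ref{lem:interp} provides $f,z_n$ and $\hat f,\hat z_n$. The heights $a_n:=f(z_n)$ and $\hat a_n:=\hat f(\hat z_n)$ satisfy
\[
\hat a_n-a_n=-2^{-n}+\sum_k\ \sum_{n-2\cdot4^k\leq j<n-4^k}\psi_k(j).
\]
It follows that
\begin{equation}\label{eq:gap}
\hat a_n-a_n\
\begin{cases}
\ \geq-2^{-n}&\text{for all }n,\\
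\ \geq2^{-k-1}&\text{for }4^k<n\leq2\cdot4^k,\\
\ =-2^{-n}&\text{for }n=3\cdot4^\ell,\ \ell\geq3.
\end{cases}
\end{equation}
The second line comes from the term $\psi_k(0)$. In the third line all terms vanish, since $j\geq4^k>k^3$ when $k\leq\ell$, and $j<-4^{k-1}\leq-k^3$ when $k>\ell$.

\smallskip
\emph{Masses.} Give agents $1$ and $2$ the heights $a_n$ and $\hat a_n$. Let $w_n\in(0,1)$ be the mass of agent $2$ produced by \eqref{eq:mass} from $w_1=1/2$. By \eqref{eq:gap}, we always have $w_{n+1}\leq w_n+2^{-n}/\epsilon$, and we have $w_{n+1}\leq w_n/(1+2^{-k-1}/\epsilon)$ for $4^k<n\leq2\cdot4^k$. Thus
\[
w_n\leq\big(1+2^{-k-1}/\epsilon\big)^{-4^k}+2^{-2\cdot4^k}/\epsilon\qquad\text{for }2\cdot4^k<n\leq2\cdot4^{k+1}.
\]
The right side decays exponentially in $2^k$, so $w_n=o(n^{-4})$.

\smallskip
\emph{Positions.} Define $F\in C^2(\R^2)$ and two trajectories by
\[
F(y,z)=y^4-y^2+\begin{cases}f(z),&z\geq0,\\ \hat f(-z),&z\leq0,\end{cases}
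\qquad\bx_1^n=(0,z_n),\quad\bx_2^n=\big((-1)^n,-\hat z_n\big).
\]
Their heights are $a_n$ and $\hat a_n$, and their gradients are $(0,s_n)$ and $(2(-1)^n,-\hat s_n)$. Hence $\bx_i^{n+1}=\bx_i^n-\nabla F(\bx_i^n)$ for both agents. We check that \eqref{eq:armijo} accepts these unit steps. Agent $1$ descends by $s_n^2=|\nabla F(\bx_1^n)|^2$, which always suffices. Agent $2$ descends by $\hat s_n^2\geq n^{-4}$, while the descent required of it is at most $2w_{n+1}(4+\hat s_n^2)=o(n^{-4})$. So these positions and masses form an SBGD run from any sufficiently large time $n_1$ onward.

\smallskip
\emph{Equal initial masses.} Define $H$ by $w_{n_1}=\frac12\,\epsilon/(\epsilon+H)$, so that $H\to\infty$ as $n_1\to\infty$. Start at time $n_1-1$ with equal masses, with agent $1$ at $\bx_1^{n_1-1}$ and agent $2$ at $\bP=(3,0)$. Add to $F$ a smooth function supported in the unit disc about $\bP$, chosen so that
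\[
F(\bP)=a_{n_1-1}+H,\qquad\nabla F(\bP)=\bP-\bx_2^{n_1}.
\]
This disc contains no other iterate. The first transfer leaves agent $2$ with mass $w_{n_1}$. For large $n_1$ its unit step to $\bx_2^{n_1}$ is accepted, because the descent tends to infinity while $|\nabla F(\bP)|$ stays bounded. The run then continues as above.

\smallskip
By \eqref{eq:gap}, agent $2$ is the unique minimizer at the times $n=3\cdot4^\ell$ for all large $\ell$. Along these times $\bX_-^n\to(1,0)$, and $\nabla F(1,0)=(2,0)$.
\end{proof}

\begin{remark}
The example satisfies the hypotheses on $F$ and $h_0$ in \cite[\S5]{LTZ}. Take for $\Omega$ a large closed disc containing the run. Then \eqref{eq:lip} holds, necessarily with $L\geq\partial_y^2F(1,0)=10$, so $h_0>2/L$. Since agent $1$ is the heaviest at all large times, the example also shows that a run without elimination need not be canonical.
\end{remark}

\end{document}
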